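# Recovery Time of Feedback Voltage Control under Limited Communication and No Common Clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how much communication voltage control needs when the devices have no common clock. We consider linearized radial feeders with equally rated devices and voltage sensitivities within a fixed ratio of each other. The feeder is split into $m$ balanced islands that cannot communicate with one another, and meters are accurate to $\eta$. For small $\eta$ and large $m$, we prove that (i) every controller, whatever its memory, randomness and model knowledge, can leave a third of the buses outside their limits for $e^{\Omega(m\eta^2)}$ steps at a strictly feasible loading, even if the only meter error is rounding; (ii) a controller that knows one network parameter per bus reaches a near-optimal cost and a small average violation from any state, in $(\ln m)^{O(1)}e^{O(m\eta^2)}$ expected steps; and (iii) this time becomes a constant if the devices know the parity of the time step.

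## Nomenclature

### A. Parameters

- $n,\ m$: numbers of buses (substation excluded) and of islands.
- $X,\ \mathbf v^{par}$: reactance matrix and uncontrolled voltage profile (the loading).
- $\kappa$: bound on the ratio between entries of $X$.
- $\underline v_i,\bar v_i,B$: voltage limits and a lower bound on their distance.
- $\eta,\ \varepsilon$: meter accuracy and optimality tolerance.
- $\omega,U,r,\alpha,\gamma$: controller parameters.

### B. Variables and Functions

- $q_i,v_i,y_i$: injection, squared voltage magnitude and meter reading at bus $i$.
- $\hat q_i,u_i,\sigma_i$: set point, price and sign used by bus $i$.
- $f_i,f,f^*$: local cost, total cost and optimal cost.

### C. Notations

- $[x]_a^b$: the point of $[a,b]$ nearest to $x$.
- $\mathrm{ST}_a^b(x)=x-[x]_a^b$: soft thresholding.
- $\mathrm{osc}(\mathbf z)=\max_i z_i-\min_i z_i$.

## I. Introduction

An inverter that has exhausted its reactive power needs help from other buses, and their own voltages may give them no reason to provide it. Distributed controllers solve this problem by exchanging messages. The controller OptDist-VC of Qu and Li [1] uses messages along every line to meet the voltage and capacity limits at least cost. Later versions tolerate delays [2], and related controllers need only a few bits per message [3].

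Ref. [1] regards communication as inevitable, on the strength of [4], [5]. Those papers exhibit infeasible equilibria for a class of monotone local rules, whose next injection depends on the present injection and voltage. Ref. [6] bounds the suboptimality of one communication-free gradient scheme. These results do not cover controllers with arbitrary memory or random choices.

This gap matters, because such a controller can perturb its injection and be heard by the other meters. Ref. [7] performs economic dispatch in DC microgrids in this way. It assumes synchronized devices, calls this its strongest assumption, and leaves the unsynchronized case aside. We are thus led to a question that, to our knowledge, has not been asked. If the message links of [1] are cut and there is no common clock, how long must the voltages stay outside their limits under the best possible controller?

*Our Contribution:* We answer this question up to a constant factor in the exponent and a polylogarithmic prefactor. The setting is the linearized model with equally rated devices and comparable sensitivities (Assumption 1). Let the links be cut so as to leave $m$ balanced islands, with $m=n$ meaning no communication at all. Let $\eta$ be the meter accuracy, in units in which all devices together move a voltage by at most one. For small $\eta$ and large $m$, the least worst-case expected time to reach a small average violation and a near-optimal cost is

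$$\exp\big(\Theta(m\eta^2)+O(\ln\ln m)\big).$$

The lower bound holds for every controller on every feeder of the class. The upper bound is attained by an explicit controller. Polynomial recovery is therefore possible exactly when $\eta=O(\sqrt{\ln m/m})$. Knowing the parity of the time step reduces the recovery time to a constant, so the exponential cost is caused by the missing clock.

We also note the earlier ideas that we use. Recovery from arbitrary states is the self-stabilization of [8]. Randomized clock synchronization appears in [9], [10], and the amplification of a random imbalance into consensus appears in [11]. The cancellation behind our lower bound resembles the incoherent state of coupled oscillators [12]. Letting a reciprocal physical system compute a gradient is known from [13], [14], and we claim no novelty for that part of our controller.

## II. Preliminaries: Power Flow Model and Problem Formulation

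### A. Linearized branch flow model

The network is a tree with substation $0$, buses $1,\dots,n$ and line reactances $x_e\ge0$. Let $\mathcal P_i$ be the set of lines between the substation and bus $i$. As in [1], we use the linearization of [15],

$$\mathbf v(\mathbf q)=X\mathbf q+\mathbf v^{par},\qquad X_{ij}=2\sum_{e\in\mathcal P_i\cap\mathcal P_j}x_e. \tag{1}$$

The matrix $X$ is symmetric and positive semidefinite. The loading $\mathbf v^{par}$ is unknown and, unless stated otherwise, constant.

### B. Problem formulation

The target is the optimization problem of [1],

$$\min_{\mathbf q\in[-1,1]^n}\ f(\mathbf q)=\sum_{i=1}^n f_i(q_i)+\frac d2\,\mathbf q^TX\mathbf q\qquad\text{s.t. }\ \underline v_i\le v_i(\mathbf q)\le\bar v_i\ \ \forall i. \tag{2}$$

A loading is *feasible* if (2) has a feasible point.

**Assumption 1.** (i) $\frac1{\kappa n}\le X_{ij}\le\frac1n$ for all $i,j$. (ii) $\bar v_i-\underline v_i\ge B$ for some $B\in(0,1]$. (iii) Each $f_i$ is convex on $[-1,1]$, its derivative is 1-Lipschitz and bounded by $1$ in absolute value, and $0\le d\le1$.

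Part (i) fixes the unit of voltage. It also says that one line leaves the substation, and that no path from the substation has more than $\kappa$ times the reactance of that line. Hence $X$ has norm at most one, both in the Euclidean and in the maximum norm.

*Feedback Control Loop.* The buses are divided into $m\ge2$ *islands*. Each island is connected and has at most $2n/m$ buses. At step $t$, bus $i$ reads a value $y_i(t)$ with $|y_i(t)-v_i(\mathbf q(t))|\le\eta$. The errors may depend on everything up to the present, but not on future random choices. We impose three requirements.

**Requirement 1: Information.** Island $I$ has a state $Z_I$ in an arbitrary measurable space, and

$$\mathbf q_I(t)=\phi_I(Z_I(t)),\qquad Z_I(t+1)=\Phi_I\big(Z_I(t),\mathbf y_I(t),\chi_I(t)\big).$$

The $\chi_I(t)$ are private random variables, independent across islands and i.i.d. over time. The measurable maps $\phi_I,\Phi_I$ may depend on all problem data except $\mathbf v^{par}$. They do not depend on $t$.

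Communication inside an island is thus unrestricted. The state may also contain counters, but the counters of different islands need not agree.

**Requirement 2: Hard capacity constraint.** $\mathbf q(t)\in[-1,1]^n$ for all $t$.

**Requirement 3: Recovery.** Call $\mathbf q$ *$\varepsilon$-optimal* if

$$\frac1n\sum_i\mathrm{dist}\big(v_i(\mathbf q),[\underline v_i,\bar v_i]\big)\le\varepsilon\qquad\text{and}\qquad \frac{f(\mathbf q)-f^*}{n}\le\varepsilon .$$

Let $T_{rec}$ be the first time from which $\mathbf q(t)$ stays $\varepsilon$-optimal. We want $\mathbb E\,T_{rec}$ to be small for all feasible loadings, initial states and meter errors. Let $T^*$ be the infimum of this worst-case expectation over the controllers meeting Requirements 1 and 2.

Throughout, we write $\varrho=B/(32\kappa)$.

**Remark 1.** The violation is averaged because the worst bus cannot be protected when $m=n$ and $\eta\ge1/n$, even with a clock. Let every meter $j\ne i$ report $v_j-X_{ji}q_i$. Then the other injections do not depend on $v_i^{par}$. Put $v_j^{par}$ at mid-range for $j\neq i$, and let $v_i^{par}$ be $\underline v_i-\varrho$ or $\bar v_i+\varrho$. Both loadings are feasible, using $\mathbf q=\pm\frac B8\mathbf 1$. At every step, bus $i$ is at least $\varrho-1/n$ outside its limits under one of them.

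## III. Performance Limit and a Self-Synchronizing Controller

We begin with the limit that applies to all controllers.

**Theorem 1.** *Let Assumption 1 hold, let $0<\eta\le\varrho/4$, and let the meters round to the nearest multiple of $2\eta$. Fix any controller meeting Requirements 1 and 2.*

*(a) Let $T=\lfloor\frac14e^{m\eta^2/128}\rfloor\ge1$. There are a loading and an initial state with the following properties. Some $\mathbf q\in[-1,1]^n$ puts every voltage at least $\varrho/2$ inside its limits. Yet, with probability at least $1/2$, at least $n/3$ buses are more than $\varrho/2$ outside their limits at all times $0\le t<T$.*

*(b) Let instead $T=\lfloor\frac{\eta}{40}e^{m\eta^2/128}\rfloor\ge1$ and $N=\lceil8T/\eta\rceil$. Suppose each island injects nothing until it is switched on, in a state chosen by the designer, at an independent uniform time in $\{1-N,\dots,0\}$. Then the conclusion of (a) holds for a loading that moves by at most $2/N$ per step and bus before time $0$, and is constant afterwards.*

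Part (b) shows that the delay does not require corrupted memory. Staggered installation and a slowly drifting load are enough.

We next present a matching controller, which we call SelfSync-VC. Given $\varepsilon\in(0,1]$, set

$$\omega=\frac{\varepsilon^2}{40},\quad U=1+\frac2\omega,\quad r=\frac{\varepsilon}{48U},\quad \alpha=\frac{r}{600\kappa^2U},\quad\gamma=\frac1{2\kappa},\quad \eta_0=\frac{\alpha\varepsilon}{48\kappa}. \tag{3}$$

Bus $i$ knows its own cost and limits, the weight $d$, and the number $b_i=(X\mathbf 1)_i\in[1/\kappa,1]$. It stores $\hat q_i\in[-1,1]$, $u_i\in[-U,U]$ and its last reading. Each island has a lead bus and stores one sign. We write $\sigma_i\in\{-1,1\}$ for the sign of the island containing $i$.

**SelfSync-VC:**

**Step 1 (Injecting):** Bus $i$ injects

$$q_i(t)=(1-2r)\hat q_i(t)+\sigma_i(t)\big(r+\alpha u_i(t)\big). \tag{4}$$

**Step 2 (Measuring):** Bus $i$ computes $h_i(t)=\dfrac{y_i(t)-y_i(t-1)}{2rb_i}$. It is *awake* if $|h_i(t)|\ge\frac12$.

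**Step 3 (Optimizing):** A bus that is not awake keeps $\hat q_i$ and sets $u_i(t+1)=0$. An awake bus with $\sigma_i(t)=1$ keeps both variables. An awake bus with $\sigma_i(t)=-1$ computes

$$\begin{aligned}
w_i&=\Big[\frac{y_i(t-1)-y_i(t)-2rb_i}{2\alpha}\Big]_{-U}^{U},\\
\hat q_i(t+1)&=\big[\hat q_i(t)-\alpha\big(f_i'(\hat q_i(t))+w_i\big)\big]_{-1}^{1},\\
u_i(t+1)&=\Big[d\,\hat q_i(t)+\frac1\omega\mathrm{ST}_{\underline v_i}^{\bar v_i}\Big(\frac{y_i(t)+y_i(t-1)}2\Big)\Big]_{-U}^{U}.
\end{aligned} \tag{5}$$

**Step 4 (Synchronizing):** The lead bus $j$ of each island draws the island's next sign at random, with mean $-[(1+\gamma)h_j(t)]_{-1}^{1}$. It announces the sign to its island. ∎

Three features of the controller are worth noting.

- The term $r\sigma_i$ is a small carrier. Step 4 pushes all islands towards the same alternating sign, which then serves as a clock.
- The only message is one bit per step inside an island. For $m=n$ there are no messages.
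- The parameters do not depend on $n$, $m$ or $\eta$.

Requirement 1 holds by construction, and Requirement 2 holds because $\alpha U\le r$. The next theorem addresses Requirement 3.

**Theorem 2.** *Let Assumption 1 hold and let $\varepsilon\in(0,1]$. There are $m_0$ and $C$, depending only on $\kappa$ and $\varepsilon$, such that the following holds for $m\ge m_0$ and $\eta\le\eta_0$. For every feasible loading, initial state and sequence of meter errors, SelfSync-VC satisfies*

$$\mathbb E\,T_{rec}\le(\ln m)^C e^{Cm\eta^2}.$$

If $\varepsilon\le\varrho/6$, then $\eta_0\le\varrho/4$, and the operating points in Theorem 1 are not $\varepsilon$-optimal. The two theorems then combine as follows.

**Corollary 3.** *Under Assumption 1, if $\varepsilon\le\varrho/6$, $0<\eta\le\eta_0$ and $m\ge m_0$, then*

$$\tfrac12\Big\lfloor\tfrac14e^{m\eta^2/128}\Big\rfloor\le T^*\le(\ln m)^Ce^{Cm\eta^2}.$$

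Table I places these results among earlier ones.

**Table I: Related results.**

| Work | Controllers | Messages | Result |
|---|---|---|---|
| [1], [2] | Primal-dual, dual ascent | On every line | Convergence to the optimum |
| [4], [5] | Monotone local rules | None | Infeasible equilibria exist |
| [6] | Decoupled gradient | None | Suboptimal Nash equilibrium |
| [7] | Voltage signaling (DC) | None, but a common clock | Estimation, then dispatch |
| Theorem 1 | All, without a common clock | Any, inside islands | Time $e^{\Omega(m\eta^2)}$ |
| Theorem 2 | SelfSync-VC | One bit per step, inside islands | Time $(\ln m)^{O(1)}e^{O(m\eta^2)}$ |

**Remark 2.** Corollary 3 is a scaling law. Its two exponents differ by a large constant factor, and (3) is far too conservative for practice. Theorem 2 assumes common sampling instants and leaves a permanent small ripple. Theorem 1 concerns rounding, and we do not claim it for independent random meter noise.

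## IV. Rationale Behind the Limit and the Design

### A. Unsynchronized signals cancel

Both theorems rest on one estimate. The tree structure makes it uniform over the buses at no cost in $n$. Its proof is in Appendix A.

**Lemma 4.** *Let $\mathbf z\in[-1,1]^n$ be random, with independent restrictions to the islands. For every $x>0$,*

$$\Pr\big(\|X(\mathbf z-\mathbb E\mathbf z)\|_\infty\ge x\big)\le2e^{-mx^2/64}.$$

Feed an island constant readings and observe it at a random age. However complicated its output is, the mean of that output is almost constant in time. By Lemma 4, the fluctuations of the islands cancel to within $\eta$ for an exponentially long time, so the readings do remain constant. During this time the islands act together like a static droop rule. Half of the feeder then has no way to learn that the other half needs help. Appendix B turns this argument into a proof of Theorem 1.

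### B. Algorithm analysis

Define

$$\mathbf s(t)=(-1)^t\boldsymbol\sigma(t),\qquad P=\mathrm{diag}(\mathbf b)^{-1}X,\qquad \mathbf M(t)=P\mathbf s(t).$$

The matrix $P$ is row stochastic, with entries at least $2\gamma/n$. By (1) and (4), for $t\ge1$,

$$(-1)^t\mathbf h(t)=\tfrac12\big(\mathbf M(t)+\mathbf M(t-1)\big)+\boldsymbol\zeta(t), \tag{6}$$

where $\boldsymbol\zeta$ collects the meter errors and the effect of $\hat{\mathbf q}$ and $\mathbf u$. Each $\hat q_i$ moves by at most $2\alpha U$ per step. Hence, for $\eta\le\eta_0$,

$$\|\boldsymbol\zeta(t)\|_\infty\le\frac\kappa r(\eta+2\alpha U)\le\nu_0:=\frac1{200\kappa}. \tag{7}$$

If no bus was awake at times $t-1$ and $t-2$, then $\mathbf u(t)=\mathbf u(t-1)=0$ and $\hat{\mathbf q}(t)=\hat{\mathbf q}(t-1)$. In that case

$$\|\boldsymbol\zeta(t)\|_\infty\le\kappa\eta/r. \tag{8}$$

Let $\bar{\mathbf s}(t+1)$ be the mean of $\mathbf s(t+1)$ given the history up to the readings at time $t$. If $j$ is the lead bus of the island of $i$, Step 4 gives

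$$\bar s_i(t+1)=\Big[(1+\gamma)\Big(\tfrac{M_j(t)+M_j(t-1)}2+\zeta_j(t)\Big)\Big]_{-1}^1,\qquad \mathbf M(t+1)=P\bar{\mathbf s}(t+1)+\boldsymbol\xi(t+1), \tag{9}$$

where $\boldsymbol\xi=P(\mathbf s-\bar{\mathbf s})$.

We call the system *locked* at time $t$ if $\mathbf s(t)=\mathbf s(t-1)=\pm\mathbf 1$. Since $(1+\gamma)(1-\nu_0)\ge1$, a locked system stays locked. The next two lemmas are proved in Appendices C and D.

**Lemma 5.** *Under the hypotheses of Theorem 2, the expected time to lock is at most $(\ln m)^{C_1}e^{C_1m\eta^2}$, where $C_1$ depends only on $\kappa$ and $\varepsilon$.*

**Lemma 6.** *Let Assumption 1 hold, let the loading be feasible, and let $\eta\le\eta_0$. If the system is locked at all times from $t_0\geq1$ on, then $T_{rec}\le t_0+C_2$, where $C_2$ depends only on $\kappa$ and $\varepsilon$.*

Theorem 2 follows by adding the two times.

### C. Implementation with a clock or with intact links

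The proof of Lemma 6 does not use Step 4, so the signs may come from any source.

**Proposition 7.** *Let Assumption 1 hold, let the loading be feasible, and let $\eta\le\eta_0$. Drop Requirement 1. If the buses know the parity of $t$, then $T_{rec}\le C_2+1$ is achievable without messages. If instead each bus can send one bit per step to its children, then $T_{rec}\le C_2+D_0$ is achievable without a clock, where $D_0$ is the depth of the feeder.*

*Proof.* In the first case, replace Step 4 by $\sigma_i(t)=(-1)^t$. In the second, let the bus next to the substation alternate its sign, and let every other bus take the opposite of its parent's previous sign. The system is locked from time $1$ or $D_0$, respectively, and Lemma 6 applies. ∎

## V. Case Study

We work out one example by hand, with better constants than Theorem 1 provides. Let $m=n$ be even. A near cluster of $n/2$ buses lies behind the substation transformer. A far cluster of $n/2$ buses lies behind a further line of the same reactance. Lines inside the clusters have zero reactance. Thus $X_{ij}=1/n$ if both buses are far, and $X_{ij}=1/(2n)$ otherwise.

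We measure voltages from the substation value, and take limits $\pm\frac12$ and $\eta=\frac1{16}$. If the limits represent $\pm5\%$, then $\eta$ is about $0.6\%$.

Run the construction of Appendix B with reference readings $0$ in the near cluster and $-\frac58$ in the far cluster. (Use $+\frac58$ and reverse the signs if the near cluster's mean response is positive.) This loading is produced by two uncontrolled injections, each at most $3.5$ times the capacity of a cluster. It is strictly feasible, because raising the near cluster's average injection by one moves the two voltages to $\frac14$ and $-\frac38$.

There are only two distinct voltages, and $\sum_jX_{ij}^2\le5/(8n)$. For large $N$, Hoeffding's inequality bounds the probability of a first changed reading at any given step by $4e^{-n/330}$. Hence, for every controller, with probability at least $1/2$ the far cluster stays outside its limits for $\lfloor e^{n/330}/8\rfloor$ steps. At the six-second step used in [1], this is about a month for $n=5000$ and more than $10^5$ years for $n=10^4$.

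## VI. Conclusion

On linearized radial feeders satisfying Assumption 1, with small $\eta$ and large $m$, the recovery time of $m$ unsynchronized islands is $\exp(\Theta(m\eta^2)+O(\ln\ln m))$. The obstruction of [4], [5] therefore has a counterpart for all controllers without a common clock. It lasts exponentially long, but not forever, and a shared parity bit removes it. The exact constant in the exponent and the case of random meter noise remain open.

## References

[1] G. Qu and N. Li, "Optimal distributed feedback voltage control under limited reactive power," *IEEE Trans. Power Syst.*, vol. 35, 2020; arXiv:1810.11121.

[2] S. Magnússon, G. Qu, and N. Li, "Distributed optimal voltage control with asynchronous and delayed communication," *IEEE Trans. Smart Grid*, vol. 11, 2020.

[3] S. Magnússon, G. Qu, C. Fischione, and N. Li, "Voltage control using limited communication," *IEEE Trans. Control Netw. Syst.*, vol. 6, pp. 993–1003, 2019.

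[4] G. Cavraro, S. Bolognani, R. Carli, and S. Zampieri, "The value of communication in the voltage regulation problem," in *Proc. IEEE CDC*, 2016.

[5] S. Bolognani, R. Carli, G. Cavraro, and S. Zampieri, "On the need for communication for voltage regulation of power distribution grids," *IEEE Trans. Control Netw. Syst.*, vol. 6, pp. 1111–1123, 2019.

[6] W. Wang, Z. He, G. Belgioioso, S. Bolognani, and F. Dörfler, "Decentralized feedback optimization via sensitivity decoupling: Stability and sub-optimality," arXiv:2311.09408.

[7] M. Angjelichinoski, A. Scaglione, P. Popovski, and Č. Stefanović, "Decentralized DC microgrid monitoring and optimization via primary control perturbations," arXiv:1703.10467.

[8] E. W. Dijkstra, "Self-stabilizing systems in spite of distributed control," *Commun. ACM*, vol. 17, 1974.

[9] S. Dolev and J. L. Welch, "Self-stabilizing clock synchronization in the presence of Byzantine faults," *J. ACM*, vol. 51, 2004.

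[10] L. Boczkowski, A. Korman, and E. Natale, "Minimizing message size in stochastic communication patterns: Fast self-stabilizing protocols with 3 bits," in *Proc. SODA*, 2017.

[11] B. Doerr, L. A. Goldberg, L. Minder, T. Sauerwald, and C. Scheideler, "Stabilizing consensus with the power of two choices," in *Proc. SPAA*, 2011.

[12] S. H. Strogatz and R. E. Mirollo, "Stability of incoherence in a population of coupled oscillators," *J. Stat. Phys.*, vol. 63, 1991.

[13] M. Hermans, M. Burm, T. Van Vaerenbergh, J. Dambre, and P. Bienstman, "Trainable hardware for dynamical computing using error backpropagation through physical media," *Nat. Commun.*, vol. 6, 2015.

[14] B. Scellier and Y. Bengio, "Equilibrium propagation: Bridging the gap between energy-based models and backpropagation," *Front. Comput. Neurosci.*, vol. 11, 2017.

[15] M. E. Baran and F. F. Wu, "Network reconfiguration in distribution systems for loss reduction and load balancing," *IEEE Trans. Power Del.*, vol. 4, 1989.

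[16] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

[17] Yu. Nesterov, "Gradient methods for minimizing composite functions," *Math. Program.*, vol. 140, 2013.

## Appendix

### A. Proof of Lemma 4

We use the maximal form of Hoeffding's inequality [16]. If $S_k$ are the partial sums of independent centered variables with ranges of lengths $c_k$, then $\Pr(\max_k|S_k|\ge c)\le2\exp(-2c^2/\sum_kc_k^2)$.

If $x<8/m$, the claimed bound exceeds one. So let $x\ge8/m$, and put $\tilde{\mathbf z}=\mathbf z-\mathbb E\mathbf z$. Let $\mathcal D_e$ be the set of buses downstream of line $e$. By (1),

$$(X\tilde{\mathbf z})_i=\sum_{e\in\mathcal P_i}2x_e\sum_{j\in\mathcal D_e}\tilde z_j,\qquad \sum_{e\in\mathcal P_i}2x_e=X_{ii}\le\frac1n .$$

The *top* of an island is its bus nearest the substation. Order the islands by the depth-first preorder of their tops, and let $S_k$ be the sum of $\tilde z_j$ over the first $k$ islands.

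The islands with tops in $\mathcal D_e$ are consecutive in this order and lie inside $\mathcal D_e$. Any other bus of $\mathcal D_e$ belongs to the one island that contains both ends of $e$. That island contributes at most $4n/m$ in absolute value. Therefore

$$\|X\tilde{\mathbf z}\|_\infty\le\frac2n\max_k|S_k|+\frac4m .$$

The event in the lemma thus implies $\max_k|S_k|\ge nx/4$. The squared ranges add up to $\sum_I(2|I|)^2\le8n^2/m$, and Hoeffding's inequality gives the claim. ∎

### B. Proof of Theorem 1

In both parts, put $N=\lceil8T/\eta\rceil$. Since $T\ge1$, we have $m\ge128$, so islands have at most $n/64$ buses. We can therefore choose a union of islands $H$ with $n/2\le|H|\le2n/3$.

**Mean responses.** Given reference readings $\mathbf y^\circ$, run each island in open loop from a fixed state (in part (b), the designer's state), feeding it $\mathbf y_I^\circ$ at every step. Let $\tilde Z_I(k)$ and $\tilde{\mathbf q}_I(k)$ be its state and output at age $k\ge0$. Define

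$$\boldsymbol\psi_I=\frac1N\sum_{k=0}^{N-1}\mathbb E\,\tilde{\mathbf q}_I(k)\in[-1,1]^I .$$

This vector depends on $\mathbf y^\circ$ only through $\mathbf y_I^\circ$.

For $i\in H$, let $y_i^\circ$ be a multiple of $2\eta$ nearest to the midpoint of $[\underline v_i,\bar v_i]$. This determines $\psi_i$ on $H$. We assume $\sum_{i\in H}\psi_i\le0$; the other case is symmetric, with upper and lower limits exchanged. For $i\notin H$, let $y_i^\circ$ be a multiple of $2\eta$ nearest to $\underline v_i-\varrho$. Finally, set

$$\mathbf v^{par}=\mathbf y^\circ-X\boldsymbol\psi .$$

**Feasibility.** Let $q_j^0=\psi_j+\frac B8(1-\psi_j)$ for $j\in H$, and $q_j^0=\psi_j$ otherwise. Then $\mathbf q^0\in[-1,1]^n$. Since $n/2\le\sum_{j\in H}(1-\psi_j)\le2n$,

$$v_i(\mathbf q^0)-y_i^\circ=\frac B8\sum_{j\in H}X_{ij}(1-\psi_j)\in\Big[2\varrho,\frac B4\Big].$$

For $i\notin H$, this places $v_i(\mathbf q^0)$ in $[\underline v_i+\frac34\varrho,\ \underline v_i+\frac B4]$. For $i\in H$, it places $v_i(\mathbf q^0)$ within $\frac B4+\eta$ of the midpoint. In both cases the margin is at least $\varrho/2$.

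**Proof of (a).** Draw independent ages $\tau_I$, uniform on $\{0,\dots,N-1\}$. Define $\mathbf z(t)$ by $\mathbf z_I(t)=\tilde{\mathbf q}_I(\tau_I+t)$. These blocks are independent. Shifting an average of $N$ terms by $t$ places changes it by at most $2t/N$, so

$$\|\mathbb E\mathbf z(t)-\boldsymbol\psi\|_\infty\le2t/N\le\eta/4\qquad(0\le t<T).$$

Apply Lemma 4 with $x=3\eta/4$ and take a union bound over $t$. With probability at least $1-2Te^{-m\eta^2/128}\ge\frac12$,

$$\|\mathbf v(\mathbf z(t))-\mathbf y^\circ\|_\infty<\eta\qquad\text{for all }0\le t<T. \tag{10}$$

Now start the closed loop from the states $\tilde Z_I(\tau_I)$. Let each island use the random variables that its open-loop run uses from age $\tau_I$ on. These have the required law and are independent of the initial states.

On the event (10), induction on $t$ shows that $\mathbf q(t)=\mathbf z(t)$ and that the readings round to $\mathbf y^\circ$. Each of the at least $n/3$ buses outside $H$ then has

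$$v_i<\underline v_i-\varrho+2\eta\le\underline v_i-\varrho/2 .$$

The probability is at least $1/2$ on average over the initial states, so it is at least $1/2$ for one of them.

**Proof of (b).** Island $I$ is switched on at time $-\tau_I$. Extend $\mathbf z(t)$ to $t<0$ by setting $\tilde{\mathbf q}_I(k)=0$ for $k<0$. Take

$$\mathbf v^{par}(t)=\mathbf y^\circ-X\,\mathbb E\mathbf z(\min(t,0)).$$

This loading moves by at most $2/N$ per step, and equals the loading above for $t\ge0$. Repeat the argument of (a) over the times $1-N,\dots,T-1$. There are at most $10T/\eta$ of them, so the failure probability is at most $(20T/\eta)e^{-m\eta^2/128}\le\frac12$. ∎

### C. Time to Lock, Proof of Lemma 5

Define

$$A(t)=\max\big(\|\mathbf M(t)\|_\infty,\|\mathbf M(t-1)\|_\infty\big),\qquad D(t)=\max\big(\mathrm{osc}\,\mathbf M(t),\mathrm{osc}\,\mathbf M(t-1)\big).$$

The system is *$c$-polarized* at time $t$ if the entries of $\mathbf M(t)$ and $\mathbf M(t-1)$ are all at least $c$, or all at most $-c$. Since $P$ is positive and row stochastic, being 1-polarized is the same as being locked. We first prove a pathwise dichotomy.

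**Lemma 8.** *Let $0<\theta\le\nu_0$, $c=10\kappa\theta$ and $L\ge4\lceil6\kappa\ln(1/\theta)\rceil$. Suppose that $\|\boldsymbol\zeta(t)\|_\infty\le\theta$ and $\|\boldsymbol\xi(t+1)\|_\infty\le\theta$ for $t'\le t<t''$.*

*(a) If the system is $c$-polarized at $t'$, it remains so up to $t''$. It is locked at $t''$ if $t''\ge t'+L$.*

*(b) If it is not $c$-polarized at any time in $[t',t'')$ and $t''\ge t'+L$, then $A(t'')\le8c$.*

*Proof.* Put $k=\lceil6\kappa\ln(1/\theta)\rceil$. Note that $c=5\theta/\gamma\ge10\theta$ and $\gamma\le\frac12$.

(a) Suppose all entries of $\mathbf M(t)$ and $\mathbf M(t-1)$ are at least $c'\in[c,1]$. The negative case is symmetric. If $(1+\gamma)(c'-\theta)\ge1$, then (9) gives $\mathbf s(t+1)=\mathbf 1$. Otherwise, every entry of $\mathbf M(t+1)$ is at least

$$(1+\gamma)(c'-\theta)-\theta\ge(1+\gamma/2)c' .$$

So the level $c'$ is preserved, and after two steps it has risen to $\min(1,(1+\gamma/2)c')$. Since $(1+\gamma/2)^k\ge e^{k\gamma/3}\ge1/\theta$, the level reaches $1$ within $2k$ steps.

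(b) The entries of $P$ are at least $2\gamma/n$, so $\mathrm{osc}(P\mathbf z)\le(1-2\gamma)\,\mathrm{osc}(\mathbf z)$. Since $(1-2\gamma)(1+\gamma)\le1-\gamma$, equation (9) gives

$$\mathrm{osc}\,\mathbf M(t+1)\le(1-\gamma)D(t)+4\theta .$$

Hence $\max(D(t)-4\theta/\gamma,0)$ does not increase, and it shrinks by the factor $1-\gamma$ every two steps. For $t\ge t'+2k$ we get $D(t)\le4\theta/\gamma+2\theta\le c$.

At such a time $t<t''$, the system is not $c$-polarized, so one of $\mathbf M(t)$, $\mathbf M(t-1)$ has an entry below $c$. All entries of that vector are then below $2c$. Likewise, one of the two vectors has all entries above $-2c$. Their average is therefore bounded in absolute value by $(A(t)+2c)/2$, and (9) gives

$$\|\mathbf M(t+1)\|_\infty\le\tfrac32\Big(\tfrac{A(t)+2c}2+\theta\Big)+\theta\le\tfrac34A(t)+\tfrac74c .$$

After $2k$ further steps, and from then on, $A(t)\le7c+(3/4)^k\le8c$. ∎

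We now fix

$$\nu=\max\Big(\frac{\kappa\eta}r,\ 12\kappa\sqrt{\frac{\ln\ln m}m}\Big),\qquad a=10\kappa\nu,\qquad L=4\lceil6\kappa\ln(1/\nu)\rceil .$$

By (3), $\eta\le\eta_0$ and $m\ge m_0$ ensure $16a\le\nu_0$, provided $m_0$ is large enough. We use Lemma 8 at two scales. The coarse scale is $\theta=\nu_0$, with $c=\frac1{20}$. The fine scale is $\theta=\nu$, with $c=a$.

Fix $t_0\ge1$, condition on the history up to $t_0$, and put $t_1=t_0+2L+2$ and $t_2=t_0+4L+4$. Call the step into time $t$ *quiet* if $\|\boldsymbol\xi(t)\|_\infty\le\nu$. Call it a *kick* if all entries of $\mathbf M(t)$ lie in $[a,3a]$.

Let $\mathcal E$ be the event that all steps into $t_0+1,\dots,t_2$ are quiet, with one exception: if $A(t_1)\le8a$, the steps into $t_1+1$ and $t_1+2$ must be kicks instead. Let $t_*$ be the first time from $t_0$ on at which the system is $\frac1{20}$-polarized.

**Step 1: The optimization sleeps until $t_*$.** Suppose $t_0+L+2\le t\le t_*$, and that $\|\boldsymbol\xi\|_\infty\le\nu_0$ at all steps between $t_0$ and $t$. By (7) and Lemma 8(b) at the coarse scale, $A(t-1)$ and $A(t-2)$ are at most $\frac25$. By (6), no bus was awake at those two times. Then (8) gives

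$$\|\boldsymbol\zeta(t)\|_\infty\le\nu. \tag{11}$$

**Step 2: Kicks are small.** Suppose the steps up to $t_1$ are quiet and $A(t_1)\le8a$. Then $t_*>t_1$, since otherwise Lemma 8(a) would give $A(t_1)\ge\frac1{20}>8a$. By (9) and (11),

$$\|\bar{\mathbf s}(t_1+1)\|_\infty\le\tfrac32(8a+\nu)\le13a .$$

If the next step is a kick, then $\|\boldsymbol\xi(t_1+1)\|_\infty\le16a\le\nu_0$, $A(t_1+1)\le8a$ and $t_*>t_1+1$. The same bounds therefore hold for the second kick. In particular, on $\mathcal E$ every step up to $t_2$ has $\|\boldsymbol\xi\|_\infty\le\nu_0$.

**Step 3: On $\mathcal E$ the system is locked at $t_2$.** Suppose that $t_*>t_2-L$. Then (11) holds on $[t_0+L+2,\ t_2-L]$.

If $A(t_1)\le8a$, the kicks make the system $a$-polarized at $t_1+2$. If $A(t_1)>8a$, apply Lemma 8(b) at the fine scale on $[t_0+L+2,\ t_1]$. It shows that the system is $a$-polarized at some time in this interval, and by Lemma 8(a) it still is at $t_1+2$.

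In both cases, Lemma 8(a) at the fine scale gives a lock at $t_1+2+L=t_2-L$. This contradicts $t_*>t_2-L$. Hence $t_*\le t_2-L$, and Lemma 8(a) at the coarse scale gives a lock at $t_2$.

**Step 4: The probability of $\mathcal E$.** Given the past, the signs of different islands are independent. By Lemma 4 and $b_i\ge1/\kappa$, a step fails to be quiet with conditional probability at most

$$p=2e^{-m\nu^2/(64\kappa^2)}\le2(\ln m)^{-2}.$$

Since $L=O(\kappa\ln m)$, we have $(4L+4)p\le\frac12$ for $m_0$ large enough.

For a kick, let $\Pr$ be the conditional law of the island signs $s_I$. By Step 2, their means $\bar s_I$ are at most $13a$ in absolute value. Let $\Pr'$ be the product law in which every sign has mean $2a$. By Lemma 4 and $\nu\le a$, a kick has probability at least $1-p\ge\frac12$ under $\Pr'$. The Cauchy–Schwarz inequality gives

$$\frac14\le\Pr(\text{kick})\ \mathbb E\Big[\Big(\frac{d\Pr'}{d\Pr}\Big)^2\Big]=\Pr(\text{kick})\prod_I\Big(1+\frac{(2a-\bar s_I)^2}{1-\bar s_I^2}\Big)\le\Pr(\text{kick})\,e^{450ma^2}.$$

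Multiplying the conditional probabilities, we obtain $\Pr(\mathcal E)\ge\frac1{32}e^{-900ma^2}$.

This bound holds for every history up to $t_0$. Applying it to successive windows, the expected time to lock is at most $1+32(4L+4)e^{900ma^2}$. Finally, $ma^2\le100\kappa^4(m\eta^2/r^2+144\ln\ln m)$, which proves the lemma. ∎

### D. Inexact Gradient Method, Proof of Lemma 6

Put $\delta=\varepsilon/12$, and let $\mathbf e(\mathbf q)$ have entries $\mathrm{ST}_{\underline v_i}^{\bar v_i}(v_i(\mathbf q))$. Define

$$F(\mathbf q)=f(\mathbf q)+\frac1{2\omega}\|\mathbf e(\mathbf q)\|^2,\qquad \mathbf u^*(\mathbf q)=d\,\mathbf q+\frac1\omega\mathbf e(\mathbf q).$$

The function $F$ is convex and $2U$-smooth. By the symmetry of $X$, its partial derivatives are $f_i'(q_i)+(X\mathbf u^*(\mathbf q))_i$.

Since the loading is feasible, $\|\mathbf e\|_\infty\le2$ on $[-1,1]^n$. Hence $\mathbf u^*$ is bounded by $U$ and is $U$-Lipschitz in the maximum norm. Also, $\|\nabla f\|_\infty\le2$ on this cube.

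**Gradient error.** From $t_0$ on, all signs are equal and alternate, and by (6) and (7) all buses are awake. Time splits into frames, each a step with sign $+1$ followed by a step with sign $-1$. The vectors $\hat{\mathbf q}$ and $\mathbf u$ are constant within a frame.

By (4), the average of the two readings in a frame is within $2r+\eta$ of $\mathbf v(\hat{\mathbf q})$. Moreover, $\|\mathbf w-X\mathbf u\|_\infty\le\eta/\alpha$. The clipping in (5) does not increase these errors.

From the second frame on, $\mathbf u$ was computed at the previous set point, which is within $2\alpha U$ of the present one. Therefore

$$\|\mathbf w-X\mathbf u^*(\hat{\mathbf q})\|_\infty\le\frac\eta\alpha+U(r+\eta)+2\alpha U^2\le\delta,$$

because each of $\eta/\alpha$, $Ur$, $U\eta$ and $2\alpha U^2$ is at most $\delta/4$. Each frame thus performs a projected gradient step $\hat{\mathbf q}\mapsto\hat{\mathbf q}^+$ with a vector $\mathbf g$ satisfying $\|\mathbf g-\nabla F(\hat{\mathbf q})\|_\infty\le\delta$.

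**Descent.** We follow an argument of [17]. Since $\alpha\le1/(4U)$, smoothness and Young's inequality give

$$F(\hat{\mathbf q}^+)\le F(\hat{\mathbf q})+\langle\mathbf g,\hat{\mathbf q}^+-\hat{\mathbf q}\rangle+\frac1{2\alpha}\|\hat{\mathbf q}^+-\hat{\mathbf q}\|^2+\alpha n\delta^2 .$$

The point $\hat{\mathbf q}^+$ minimizes the right-hand side over the cube. We may therefore replace it there by $\hat{\mathbf q}+\alpha\delta(\mathbf q^*-\hat{\mathbf q})$, where $\mathbf q^*$ solves (2) and so $F(\mathbf q^*)=f^*$. Put $G=(F(\hat{\mathbf q})-f^*)/n$. Convexity and $\|\mathbf q^*-\hat{\mathbf q}\|_\infty\le2$ yield

$$G^+\le(1-\alpha\delta)G+5\alpha\delta^2 .$$

Initially $G\le4+2/\omega$. After a number of frames depending only on $\kappa$ and $\varepsilon$, we therefore have $G\le6\delta=\varepsilon/2$ in every frame.

**Conclusion.** In these frames, $(f(\hat{\mathbf q})-f^*)/n\le\varepsilon/2$. Since $f^*-f(\hat{\mathbf q})\le4n$, we also have

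$$\frac1n\|\mathbf e(\hat{\mathbf q})\|^2\le2\omega\Big(4+\frac\varepsilon2\Big)\le\frac{\varepsilon^2}4 .$$

So the average violation at $\hat{\mathbf q}$ is at most $\varepsilon/2$.

Finally, (4) gives $\|\mathbf q-\hat{\mathbf q}\|_\infty\le4r$. Passing from $\hat{\mathbf q}$ to $\mathbf q$ changes each voltage by at most $4r$, and the cost per bus by at most $8r\le\varepsilon/2$. Hence $\mathbf q(t)$ is $\varepsilon$-optimal from then on. ∎
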